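# A Short Proof of the Derivative-Coderivative Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Zagrodny showed that, for a prox-regular and subdifferentially continuous function on $\mathbb{R}^n$ whose subgradient mapping is proto-differentiable, the graphical derivative of that mapping is contained in its coderivative. This theorem is proved here, under the same hypotheses, directly from the definitions. The prox-regularity inequality is summed around a thin triangle in the tangent cone to the graph, and a single quadratic minimization then produces the required normal vector. Moreau envelopes, Rademacher's theorem and the symmetry of Hessians are not needed.

## 1. Introduction

The Hessian matrix of a $C^2$ function equals its transpose. For a nonsmooth function $f:\mathbb{R}^n\to\overline{\mathbb{R}}$, the roles of the matrix and its transpose pass to the graphical derivative and the coderivative of the subgradient mapping $\partial f$. Rockafellar and Zagrodny [1] discovered that the symmetry then survives as an inclusion of the first in the second. Our purpose is to derive their theorem by an elementary argument.

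We use the notation of [1]. The *tangent cone* and the *normal cone* to a set $C$ at $\bar y\in C$ are
$$T_C(\bar y)=\limsup_{t\searrow0}\frac1t[C-\bar y],\qquad N_C(\bar y)=\limsup_{y\to\bar y,\ y\in C}T_C(y)^*,$$
where $*$ indicates the polar cone. The relation $v\in\partial f(x)$ means that $f(x)$ is finite and $(v,-1)\in N_{\operatorname{epi}f}(x,f(x))$. For $\bar v\in\partial f(\bar x)$, the *derivative* and the *coderivative* of $\partial f$ are given by
$$z\in D(\partial f)(\bar x\,|\,\bar v)(w)\iff(w,z)\in T_{\operatorname{gph}\partial f}(\bar x,\bar v),$$
$$z\in D^*(\partial f)(\bar x\,|\,\bar v)(w)\iff(z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,\bar v).$$
The theorem thus asserts that the rotation $J(w,z)=(z,-w)$ carries tangent vectors to normal vectors.

**Theorem 1.1** (Rockafellar and Zagrodny [1]). *Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, and let $\partial f$ be proto-differentiable at $\bar x$ for $\bar v$. Then*
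$$D(\partial f)(\bar x\,|\,\bar v)(w)\subset D^*(\partial f)(\bar x\,|\,\bar v)(w)\quad\text{for all }w.$$

The first two hypotheses come from Poliquin and Rockafellar [2], and both presuppose $\bar v\in\partial f(\bar x)$. *Prox-regularity* requires that $\operatorname{epi}f$ be locally closed at $(\bar x,f(\bar x))$ and that, for some $\varepsilon>0$ and $r>0$,
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2\tag{1.1}$$
whenever $v\in\partial f(x)$ and the distances $|x-\bar x|$, $|v-\bar v|$, $|x'-x|$ are all less than $\varepsilon$. *Subdifferential continuity* requires that $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ within $\operatorname{gph}\partial f$. (The usual definition of prox-regularity imposes (1.1) only when also $f(x)<f(\bar x)+\varepsilon$. Under subdifferential continuity this restriction disappears on shrinking $\varepsilon$.)

*Proto-differentiability* [3] requires that the upper limit defining $T_{\operatorname{gph}\partial f}(\bar x,\bar v)$ be a full limit. In other words, along every sequence $t^\nu\searrow0$, each tangent vector is a limit of points of the sets $(1/t^\nu)[\operatorname{gph}\partial f-(\bar x,\bar v)]$. As noted in [1], all three hypotheses hold for every $\bar v\in\partial f(\bar x)$ when $f$ is fully amenable at $\bar x$. That fact is due to [2] and [4], and it plays no part in what follows.

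The proof in [1] first replaces $f$ by a Moreau envelope, which has a Lipschitz gradient by [2], and then makes this envelope convex by adding a quadratic. A limit of difference quotients of the gradient is extracted by the Arzelà–Ascoli theorem and recognized as a gradient through maximal cyclic monotonicity. It is differentiated almost everywhere by Rademacher's theorem, and a symmetry theorem for the resulting Jacobians supplies normals to its graph. These normals are finally carried back to $\operatorname{gph}\partial f$. The theorem is also recorded in [5, Theorem 13.57], and recent work such as [6] quotes it from [1]. We know of no earlier proof that dispenses with regularization and almost-everywhere differentiation.

From [1] we keep the plan of finding a normal to the limiting set and then transferring it to the graph. Our transfer step is a form of the nearest-point argument in [1, Lemma 2.6]. The simplification is that the normal can be read off from an explicit inequality, valid at every point of the tangent cone to $\operatorname{gph}\partial f$ itself. That inequality is obtained by summing subgradient inequalities around a cycle, a device that goes back to Rockafellar [7]; for cyclic inequalities with a quadratic error term, see Daniilidis and Georgiev [8]. The computation is also related to Euler's identity $\langle z,w\rangle=2h(w)$ for subgradients $z\in\partial h(w)$ of a function $h$ that is positively homogeneous of degree 2. Chieu, Hien, Nghia and Tuan [9, Lemma 3.7] used this identity in studying $D(\partial f)$. No result from any of these papers is invoked in our proof.

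The inequality is established in Section 2, and Theorem 1.1 is deduced from it in Section 3. Section 4 records what else the same argument gives.

## 2. Cyclically Hypomonotone Cones

The following property of a set is the only trace of (1.1) that we need at the level of tangents.

**Definition 2.1.** *A set $S\subset\mathbb{R}^n\times\mathbb{R}^n$ is cyclically hypomonotone with constant $r\ge0$ if*
$$\sum_{i=0}^{m-1}\langle v_i,x_{i+1}-x_i\rangle\le\frac r2\sum_{i=0}^{m-1}|x_{i+1}-x_i|^2\tag{2.1}$$
*for all points $(x_0,v_0),\dots,(x_m,v_m)$ of $S$ with $(x_m,v_m)=(x_0,v_0)$.*

This property is preserved, with the same constant, when $S$ is translated, because the increments $x_{i+1}-x_i$ add up to $0$. It is also preserved when $S$ is multiplied by a positive scalar, because both sides of (2.1) are quadratic.

**Lemma 2.2.** *Let $K\subset\mathbb{R}^n\times\mathbb{R}^n$ be a cone that is cyclically hypomonotone with constant $r$. Then*
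$$\langle Jp,\,q-p\rangle\le\big(r+\tfrac12\big)|q-p|^2\quad\text{for all }p,q\in K.\tag{2.2}$$

**Proof.** Write $p=(w,z)$ and $q=(w',z')$. For a positive integer $k$, apply (2.1) to the cycle
$$0,\ \tfrac1kp,\ \tfrac2kp,\ \dots,\ p,\ q,\ \tfrac{k-1}kq,\ \dots,\ \tfrac1kq,\ 0,$$
which lies in $K$. The outward leg, the step from $p$ to $q$, and the return leg give the three terms on each side of
$$\frac{k-1}{2k}\langle z,w\rangle+\langle z,w'-w\rangle-\frac{k+1}{2k}\langle z',w'\rangle\le\frac r2\Big(\frac{|w|^2}k+|w'-w|^2+\frac{|w'|^2}k\Big).$$
Letting $k\to\infty$ and multiplying by 2, we get
$$2\langle z,w'\rangle-\langle z,w\rangle-\langle z',w'\rangle\le r|w'-w|^2.$$
Adding $\langle z'-z,w'-w\rangle$ to both sides turns this into
$$\langle z,w'\rangle-\langle z',w\rangle\le r|w'-w|^2+\langle z'-z,w'-w\rangle.$$
The left side equals $\langle Jp,q-p\rangle$, and the right side is at most $r|q-p|^2+\frac12|q-p|^2$. □

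To see the connection with symmetry, let $K$ be the graph of a matrix $A$. With $w'=w+su$, inequality (2.2) reads $s\big(\langle Aw,u\rangle-\langle Au,w\rangle\big)\le O(s^2)$ for $s$ of either sign, which forces $A=A^*$.

## 3. Application to Subgradient Mappings

We first check that the graph of $\partial f$ is locally closed, a known fact, and that it locally satisfies (2.1).

**Lemma 3.1.** *Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, with $r$ as in (1.1). For small enough $\delta>0$, the set*
$$G=\big\{(x,v)\in\operatorname{gph}\partial f\ \big|\ |(x,v)-(\bar x,\bar v)|\le\delta\big\}$$
*is compact and cyclically hypomonotone with constant $r$.*

**Proof.** Let $B$ be a closed ball around $(\bar x,f(\bar x))$ such that $B\cap\operatorname{epi}f$ is closed. Using subdifferential continuity, take $\delta<\varepsilon/2$ so small that $(x,f(x))\in B$ for all $(x,v)\in G$. Then (1.1) applies to each pair of consecutive points of a cycle in $G$. When these inequalities are added, the finite values of $f$ cancel and (2.1) remains.

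Now suppose that $(x^\nu,v^\nu)\in G$ and $(x^\nu,v^\nu)\to(x,v)$. Along a subsequence, $f(x^\nu)$ tends to a finite $\alpha$ with $(x,\alpha)\in B\cap\operatorname{epi}f$, so that $\alpha\ge f(x)$. Passing to the limit in (1.1) gives
$$f(x')\ge\alpha+\langle v,x'-x\rangle-\frac r2|x'-x|^2\quad\text{when }|x'-x|<\varepsilon.$$
The choice $x'=x$ shows that $\alpha=f(x)$, and the inequality then implies $(v,-1)\in T_{\operatorname{epi}f}(x,f(x))^*$. Hence $(x,v)\in G$. □

**Proof of Theorem 1.1.** Take $G$ from Lemma 3.1, fix any sequence $t^\nu\searrow0$, and set
$$G^\nu=\frac1{t^\nu}\big[G-(\bar x,\bar v)\big],\qquad K=T_{\operatorname{gph}\partial f}(\bar x,\bar v).$$
Since $G$ coincides with $\operatorname{gph}\partial f$ near $(\bar x,\bar v)$, the definition of $K$ and proto-differentiability give, respectively:

(a) every cluster point of a sequence $q^\nu\in G^\nu$ lies in $K$;

(b) every point of $K$ is the limit of a sequence $p^\nu\in G^\nu$.

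Each $G^\nu$ is nonempty, compact and cyclically hypomonotone with constant $r$. By (b), any cycle in $K$ is a limit of cycles in $G^\nu$, so the cone $K$ satisfies (2.1) too.

Fix $p\in K$. We must show that $Jp\in N_{\operatorname{gph}\partial f}(\bar x,\bar v)$. Consider the coercive quadratic function
$$\varphi(q)=(r+1)|q-p|^2-\langle Jp,q-p\rangle.$$
By Lemma 2.2, $\varphi(q)\ge\frac12|q-p|^2$ for all $q\in K$. Let $q^\nu$ minimize $\varphi$ over $G^\nu$, and use (b) to choose $p^\nu\in G^\nu$ with $p^\nu\to p$. Then $\varphi(q^\nu)\le\varphi(p^\nu)\to0$, so the sequence $q^\nu$ is bounded and each of its cluster points $q$ has $\varphi(q)\le0$. By (a) such a point lies in $K$, and hence equals $p$. Thus $q^\nu\to p$.

The points $y^\nu=(\bar x,\bar v)+t^\nu q^\nu$ belong to $\operatorname{gph}\partial f$ and tend to $(\bar x,\bar v)$. For large $\nu$ they are interior to the ball defining $G$, so that $T_{G^\nu}(q^\nu)=T_{\operatorname{gph}\partial f}(y^\nu)$. At the minimizer $q^\nu$, the derivative of $\varphi$ is nonnegative in every tangent direction, which says that
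$$-\nabla\varphi(q^\nu)=Jp-2(r+1)(q^\nu-p)\in T_{\operatorname{gph}\partial f}(y^\nu)^*.$$
These vectors converge to $Jp$. Therefore $Jp\in N_{\operatorname{gph}\partial f}(\bar x,\bar v)$, by the definition of the normal cone. □

## 4. Convergence Along a Single Sequence

Proto-differentiability cannot be omitted from Theorem 1.1, as shown in [1, Proposition 3.3]. In the proof above it entered only through (b), which allows all the points of a cycle to be approximated at a common scale. One sequence of scales is enough for this, provided that the limit is a cone.

**Proposition 4.1.** *Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Suppose that, for some sequence $t^\nu\searrow0$, the sets $(1/t^\nu)[\operatorname{gph}\partial f-(\bar x,\bar v)]$ converge to a cone $K$. Then every $(w,z)\in K$ satisfies*
$$z\in D^*(\partial f)(\bar x\,|\,\bar v)(w)\quad\text{and}\quad-z\in D^*(\partial f)(\bar x\,|\,\bar v)(-w).$$
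*In particular, under the hypotheses of Theorem 1.1 both relations hold for all $z\in D(\partial f)(\bar x\,|\,\bar v)(w)$.*

**Proof.** Properties (a) and (b) hold for this sequence and this cone, so the proof of Theorem 1.1 gives the first relation without change. For the second, note that $\langle Jq,p-q\rangle=-\langle Jp,q-p\rangle$. Interchanging $p$ and $q$ in (2.2) therefore shows that (2.2) also holds with $-Jp$ in place of $Jp$. The same minimization, with this change of sign in $\varphi$, yields $-Jp\in N_{\operatorname{gph}\partial f}(\bar x,\bar v)$. □
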